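# On the Worst-Case Bias of Federated Averaging Langevin Dynamics: Matching Bounds for Any Number of Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging Langevin dynamics (FA-LD) samples a posterior by letting $N$ clients take $K$ noisy gradient steps between averagings. We determine its worst-case bias in the 2-Wasserstein distance for smooth and strongly convex clients. Our upper and lower bounds agree up to a universal constant, jointly in the learning rate, the number of local steps $K\ge2$, the dimension, the condition number, the number of clients, the heterogeneity and the gradient variance. The bias passes through four regimes between frequent communication and one-shot averaging. With exact gradients it is of first order in the learning rate, even for independent client noises and without smoothness of the Hessians. We also show that the non-vanishing bias under uniform device sampling is a change of temperature, which a rescaling of the injected noise removes.

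## 1 Introduction

In federated learning, several clients fit one model while their data stay local. Federated averaging (FedAvg; McMahan et al., 2017) saves communication by taking several local gradient steps before each exchange, but it returns only a point estimate. To obtain posterior samples, Deng et al. (2021) added Gaussian noise to every local step. The resulting algorithm is FA-LD.

Their main theorem concerns $L$-smooth, $m$-strongly convex clients with weights $p_c$ and independent injected noises. Let $\kappa=L/m$, and let $\tau$ be the temperature, $\gamma$ the heterogeneity and $\sigma^2d$ the gradient variance. For a learning rate $\eta\le 1/(2L)$ and a start within $\sqrt d\,\mathcal D$ of the mode, they bound the distance from the law $\mu_k$ of the $k$-th iterate to the target $\pi$ by

$$
W_2(\mu_k,\pi)\le\Big(1-\frac{\eta m}4\Big)^k\sqrt{2d}\Big(\mathcal D+\sqrt{\tfrac\tau m}\Big)+30\kappa\sqrt{\eta md\,\big((K-1)^2+\kappa\big)H_0},\tag{1}
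$$

where $H_0=\mathcal D^2+\max_c\frac{\tau}{mp_c}+\frac{\gamma^2}{m^2d}+\frac{\sigma^2}{m^2}$. Plassier et al. (2023) obtained sharper bounds for a variant with random communication times, but independent injected noise still contributes a term of order $\sqrt{K\eta}$ there. A tuning rule derived from such bounds may reflect the proof more than the algorithm. This leads to our question:

> *How large is the bias of FA-LD, as a function of all its parameters?*

Write $h=K\eta$ and $q=\min\{1,Lh\}$. For equal weights, independent noises, $d,N,K\ge2$ and $\kappa\ge4$, we prove that the worst-case bias equals, up to universal constants,

$$
\sqrt{\frac{d\tau}{m}}\min\big\{Nq,\sqrt{Nq}\big\}+\gamma\min\Big\{\sqrt\kappa\,h,\sqrt{\frac hm},\frac1m\Big\}+\sigma\sqrt{\frac{\eta d}{m}\Big(\frac1N+q\Big)}.\tag{2}
$$

Our contributions are the following.

- We prove the upper bound under the assumptions of (1), for arbitrary weights and noise correlation. For all parameter values, it improves the bias in (1) by a factor of order at least $\sqrt{\kappa K}$.
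- We match every term of (2) from below. The first term is attained by identical clients with exact gradients, so it is not an effect of heterogeneity.
- We deduce the optimal number of local steps and the exact order of the communication cost.
- We identify and remove the bias floor of partial participation under uniform sampling.

## 2 Related work

**Federated Langevin algorithms.** The closest result is Theorem 1 of Plassier et al. (2023). It uses random communication times and a mean-square Lipschitz condition on the stochastic gradients. Reading their communication probability as $1/K$, their bound on $W_2^2$ contains a term proportional to $(1-\rho^2)K\eta d$, where $\rho$ is the noise correlation. It also contains a term $\eta d$, which becomes $\eta^2d^2$ for Lipschitz Hessians. We show that both contributions are $O(\eta^2d)$ for fixed $K,N,m,L,\tau$, with no Hessian assumption. Their lower bound is one-dimensional and concerns heterogeneity only.

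**Centralized Langevin algorithms.** Pedrotti and Whalley (2026) proved that the unadjusted Langevin algorithm has bias at most $6\eta\sqrt{\kappa Ld}$ when $\tau=1$. They use a discrete Poisson equation to split the local error into a martingale increment and a telescoping term, and we borrow this device. The new ingredient is a coupling that makes it applicable to clients running at different temperatures. Paulin and Whalley (2026) showed by a spiked-noise example that a variance bound alone allows a bias of order $\sqrt\eta$. Appendix E.3 adapts their example.

**Federated optimization.** The FedAvg fixed point for quadratic clients was studied by Charles and Konečný (2021), and its worst-case bias by Wang (2026). The middle term of (2) is the same phenomenon, and we claim no novelty for the deterministic quadratic case. Glasgow et al. (2022) and Mangold et al. (2024) showed that local noise biases FedAvg even for identical clients. That mechanism also underlies Appendix E.1.

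**Other distributed Monte Carlo methods.** Liang et al. (2024) analyze federated Hamiltonian Monte Carlo. With control variates and exact gradients, Liang et al. (2026) reach $\widetilde O((d/\epsilon^2)^{1/3})$ rounds. Our lower bounds concern FA-LD and do not apply to these algorithms.

## 3 Preliminaries

Client $c\in[N]$ holds $f^c:\mathbb R^d\to\mathbb R$ and has weight $p_c>0$, with $\sum_cp_c=1$. Let $f=\sum_cp_cf^c$, with minimizer $\theta_*$. The target $\pi\propto e^{-f/\tau}$ is the invariant law of the Langevin diffusion

$$
dX_t=-\nabla f(X_t)\,dt+\sqrt{2\tau}\,dB_t.\tag{3}
$$

We write $|\cdot|$ for the Euclidean norm, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$, and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. The distance $W_2(\mu,\mu')$ is the infimum of $\|Z-Z'\|$ over couplings of $\mu$ and $\mu'$. The symbols $\lesssim$, $\asymp$ and $C$ involve universal constants only.

## 4 Posterior inference via federated averaging Langevin dynamics

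**Problem formulation.** The server broadcasts $\theta_0\sim\mu_0$, where $\mu_0$ has a finite second moment. The clients then iterate

$$
\beta^c_{k+1}=\theta^c_k-\eta\big(\nabla f^c(\theta^c_k)+\zeta^c_k\big)+\sqrt{2\eta\tau}\,\Xi^c_k,\qquad \Xi_k^c=\rho\,\dot\xi_k+\sqrt{\tfrac{1-\rho^2}{p_c}}\,\xi^c_k,\tag{4}
$$

$$
\theta^c_{k+1}=\begin{cases}\sum_{c'}p_{c'}\beta^{c'}_{k+1}&\text{if $K$ divides $k+1$},\\ \beta^c_{k+1}&\text{otherwise.}\end{cases}
$$

Here $\zeta^c_k$ is the stochastic-gradient error, $\dot\xi_k$ and $\xi^c_k$ are fresh independent standard Gaussian vectors, and $\rho\in[0,1]$. The setting of (1) is $\rho=0$. We denote by $\mu_k$ the law of $\theta_k=\sum_cp_c\theta^c_k$.

Each coordinate of $\Xi_k^c$ has variance $\nu_c$, so client $c$ runs at temperature $\nu_c\tau$, where

$$
\nu_c=\rho^2+\frac{1-\rho^2}{p_c}\ge1,\qquad \nu:=\Big(\sum_cp_c\nu_c^2\Big)^{1/2}.
$$

For equal weights, $\nu=\rho^2+(1-\rho^2)N$.

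## 5 Convergence analysis

### 5.1 Assumptions

The following assumptions, together with $0<\eta\le1/(2L)$, are in force throughout.

**Assumption 5.1 (Smoothness).** Every $\nabla f^c$ is $L$-Lipschitz.

**Assumption 5.2 (Strong convexity).** Every $f^c$ is $m$-strongly convex.

**Assumption 5.3 (Bounded variance).** Given the past, $\zeta^c_k$ has mean zero and second moment at most $\sigma^2d$.

Let $\omega\le1$ satisfy $\|\sum_cp_c\zeta^c_k\|^2\le\omega\sigma^2d$ for all $k$. The value $\omega=1$ is always valid. If the errors are conditionally independent across clients, one may take $\omega=\sum_cp_c^2$.

**Heterogeneity.** Let $\gamma\ge\max_c|\nabla f^c(\theta_*)|$. The upper bounds use only $\sum_cp_c|\nabla f^c(\theta_*)|^2\le\gamma^2$.

With $h=K\eta$ and $q=\min\{1,Lh\}$, define

$$
\mathcal E_{\rm inj}=\sqrt{\frac{d\tau}m}\min\{\nu q,\sqrt{\nu q}\},\qquad
\mathcal E_{\rm het}=\gamma\min\Big\{\sqrt\kappa h,\sqrt{\frac hm},\frac1m\Big\},\qquad
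\mathcal E_{\rm sg}=\sigma\sqrt{\frac{\eta d(\omega+q)}m}.
$$

### 5.2 Proof sketch

#### 5.2.1 Contraction with an offset

We will subtract an explicit offset $a$ from each client's error and contract what remains.

**Lemma 5.4 (Contraction).** For $y,w,a\in\mathbb R^d$ and $\Delta=\nabla f^c(y+w+a)-\nabla f^c(y)$,

$$
|w-\eta\Delta|^2\le\Big(1-\frac{\eta m}2\Big)|w|^2-\frac\eta{4L}|\Delta|^2+5\eta L|a|^2 .
$$

#### 5.2.2 Bounding divergence

The next two lemmas hold for every $K$. They handle the gradient noise and long rounds.

**Lemma 5.5 (Centered perturbations).** Consider two runs $\theta,\hat\theta$ with the same start, both averaged every $K$ steps. Their local updates are exact gradient steps, followed by adding $b^c_k+n^c_k$ in the first run and $b^c_k$ in the second. Suppose that $n^c_k$ has mean zero given the past, that $\|\sum_cp_cn^c_k\|^2\le s_0$, and that $\sum_cp_c\|n^c_k\|^2\le s_1$. Then

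$$
\|\theta_k-\hat\theta_k\|^2\le\frac{\min\{s_1,\ 2s_0+10Lh\,s_1\}}{\eta m}\le\frac{2s_0+10q\,s_1}{\eta m}.
$$

**Lemma 5.6 (Noiseless limit).** The fixed point $\theta_\infty$ of one round of noiseless FedAvg satisfies $|\theta_\infty-\theta_*|\le\sqrt{10}\,\mathcal E_{\rm het}$.

#### 5.2.3 Coupling to stationary processes

Earlier analyses compare all clients with a single solution of (3). Independent noises move the clients a distance of order $\sqrt h$ away from that solution, and this distance enters the final bound.

We give each client its own reference process. It follows the *global* dynamics (3), is driven by the client's own noise, and runs $\nu_c$ times faster. The speed-up compensates for the higher temperature, so the process has law $\pi$ at all times. The injected noise then cancels exactly, and the remaining error comes from the mismatch between the clocks. Its conditional mean telescopes across rounds.

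Let $\pi_K$ be the invariant law of one round of FA-LD with exact gradients.

**Lemma 5.7 (Short rounds).** If $Lh\le1$, then $W_2(\pi_K,\pi)\le9\sqrt\kappa\,h\,\big(3\nu\sqrt{Ld\tau}+\gamma\big)$.

### 5.3 Full device participation

#### 5.3.1 Convergence for independent and correlated noise

**Theorem 5.8 (Upper bound).** For all weights, all $\rho\in[0,1]$, $K\ge1$ and $k\ge0$,

$$
W_2(\mu_k,\pi)\le(1-\eta m)^kW_2(\mu_0,\pi)+108\,\mathcal E_{\rm inj}+36\,\mathcal E_{\rm het}+4\,\mathcal E_{\rm sg}.
$$

To compare with (1), take $\rho=0$ and put $Q=\sqrt\eta\,(\sqrt{\nu d\tau}+\gamma/\sqrt m+\sigma\sqrt{d/m})$. The bias in (1) is $\gtrsim\kappa KQ$, while ours is $\lesssim\sqrt{\kappa K}\,Q$.

#### 5.3.2 Matching lower bounds

Fix all parameters and take $p_c=1/N$. An *instance* is a choice of clients, gradient errors and initial law that satisfies the conditions of Section 5.1. Let $\mathcal E^*$ be the supremum of $\liminf_{r\to\infty}W_2(\mu_{rK},\pi)$ over instances whose gradient errors are conditionally independent across clients.

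**Theorem 5.9 (Main result).** Let $d,N,K\ge2$ and $\kappa\ge4$.

1. If $\rho=0$, then $\mathcal E^*\asymp\mathcal E_{\rm inj}+\mathcal E_{\rm het}+\mathcal E_{\rm sg}$ with $\nu=N$ and $\omega=1/N$. This is (2).
2. For every $\rho$, we have $\mathcal E^*\gtrsim\mathcal E_{\rm inj}+\mathcal E_{\rm het}+\sigma\sqrt{\eta d/(mN)}$. This matches Theorem 5.8 when $\sigma=0$ or $Nq\le1$.
3. If the gradient errors may be dependent across clients, the supremum is $\asymp\mathcal E_{\rm inj}+\mathcal E_{\rm het}+\sigma\sqrt{\eta d/m}$ for every $\rho$.

Part 1 gives four regimes, listed up to constants.

| Round length $h=K\eta$ | $\mathcal E_{\rm inj}/\sqrt{d\tau/m}$ | $\mathcal E_{\rm het}/\gamma$ | $\mathcal E_{\rm sg}/(\sigma\sqrt{\eta d/m})$ |
|---|---|---|---|
| $h\le\frac1{NL}$ | $NLh$ | $\sqrt\kappa\,h$ | $1/\sqrt N$ |
| $\frac1{NL}\le h\le\frac1L$ | $\sqrt{NLh}$ | $\sqrt\kappa\,h$ | $\sqrt{Lh}$ |
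| $\frac1L\le h\le\frac1m$ | $\sqrt N$ | $\sqrt{h/m}$ | $1$ |
| $h\ge\frac1m$ | $\sqrt N$ | $1/m$ | $1$ |

**Communication complexity.** Let $R_\epsilon$ be the least $R$ for which some fixed $\eta$ and $K\ge2$ guarantee $W_2(\mu_{rK},\pi)\le\epsilon$ for all $r\ge R$, on every instance with $W_2(\mu_0,\pi)\le W_0$.

**Corollary 5.10.** In the setting of Theorem 5.9, let $\epsilon\le\min\{W_0/2,\ c_0\sqrt{d\tau/m}\}$, where $c_0>0$ is a small universal constant. Then for every $\rho$,

$$
R_\epsilon\asymp\frac1{mh_\epsilon}\log\frac{W_0}\epsilon,\qquad h_\epsilon=\frac{\epsilon}{\sqrt\kappa\,(\nu\sqrt{Ld\tau}+\gamma)}.
$$

For example, when $m=\tau=1$ and $\gamma=\rho=0$, the factor before the logarithm is $\kappa N\sqrt d/\epsilon$. The best factor obtainable from (1) is $\kappa^{5/2}Nd/\epsilon^2$.

**Optimal choice of $K$.** Take $\rho=0$. The optimal order of rounds requires $h\asymp h_\epsilon$, and the gradient noise requires $\eta\lesssim mN\epsilon^2/(\sigma^2d)$. With suitable constants these conditions also suffice. The smallest optimal number of local steps is therefore

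$$
K\asymp1+\frac{h_\epsilon\sigma^2d}{mN\epsilon^2},
$$

and any larger $K$ with the same $h$ is also optimal. The rule $K\asymp\sqrt\kappa$ suggested by (1) does not describe the worst case.

### 5.4 Partial device participation

Take equal weights and $N\ge2$. In Scheme II of Deng et al. (2021), each synchronization averages a fresh uniformly random set of $S$ clients. Their bound has a term that does not vanish with $\eta$. Set

$$
\bar\nu=\rho^2+(1-\rho^2)\frac NS,\qquad C_S=\frac{N-S}{N-1}.
$$

**Theorem 5.11.** Run Scheme II with $\tau$ replaced by $\tau/\bar\nu$ in (4). If $Lh\le1$, then

$$
\limsup_{r\to\infty}W_2(\mu_{rK},\pi)\le9\sqrt\kappa\,h\Big(\frac{3\nu}{\bar\nu}\sqrt{Ld\tau}+\gamma\Big)+6\sqrt{\frac{hC_S}{mS}}\big(\sqrt{Ld\tau}+\gamma\big)+\sigma\sqrt{\frac{\eta d}m}.
$$

The right side vanishes as $h\to0$, for every $S\ge1$. Equivalently, the uncorrected scheme samples at temperature $\bar\nu\tau$ in this limit.

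## 6 Conclusion

We have determined the worst-case bias of FA-LD with independent noises for any number of local steps, and with it the optimal tuning. Two questions remain open. For $\rho>0$, independent gradient errors and $Nq>1$, we have not shown that the part $\sigma\sqrt{\eta dq/m}$ of the upper bound is necessary. We also give no lower bound for Theorem 5.11.

---

# Supplementary Material

**Roadmap.** Appendix A collects standard facts. Appendix B proves Lemma 5.7, Theorem 5.8 and Corollary 5.10. Appendix C treats partial participation. Appendix D proves Lemmas 5.4–5.6, and Appendix E proves Theorem 5.9.

## A Preliminaries

**Convexity.** The map $x\mapsto x-\eta\nabla f^c(x)$ is $(1-\eta m)$-Lipschitz, and

$$
\langle x-y,\nabla f^c(x)-\nabla f^c(y)\rangle\ge\max\Big\{m|x-y|^2,\ \tfrac1L|\nabla f^c(x)-\nabla f^c(y)|^2\Big\}\tag{5}
$$

(Nesterov, 2004, Section 2.1). Let $T_j$ be the Markov kernel of one exact-gradient round with $j$ local steps. Using the same noise in two runs shows that $T_j$ contracts $W_2$ by $(1-\eta m)^j$. For $j\ge1$ it therefore has a unique invariant law $\pi_j$ with finite second moment.

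**Lemma A.1.** Put $G=\sqrt{Ld\tau}$ and $g^c=\nabla f^c-\nabla f^c(\theta_*)$, so that $\sum_cp_cg^c=\nabla f$. For a stationary solution $X$ of (3),

$$
\|\nabla f\|_\pi^2\le\sum_cp_c\|g^c\|_\pi^2\le G^2,\qquad\|X_0-\theta_*\|^2\le\frac{d\tau}m,\qquad\|X_t-X_0\|^2\le2d\tau t.
$$

*Proof.* Integration by parts gives $\int\langle\nabla f(x),x-\theta_*\rangle\,d\pi=d\tau$. The first two claims follow from (5) with $y=\theta_*$ and Jensen's inequality.

For the third, let $I=\int_0^t\nabla f(X_s)\,ds$. The vector $X_t-X_0+I$ has norm $\sqrt{2d\tau t}$. By reversibility, so does $X_0-X_t+I$. Their difference is $2(X_t-X_0)$. ∎

**Spectral calculus.** The semigroup of (3) is symmetric on $L^2(\pi)$, so $P_t=e^{-t\mathcal A}$ for a nonnegative self-adjoint operator $\mathcal A$ (Bakry et al., 2014). It acts on vector fields coordinatewise. Define

$$
[g]:=\|g(X_h)-g(X_0)\|=\sqrt2\,\|(I-P_h)^{1/2}g\|_\pi .
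$$

For a bounded Borel function $F$ on $[0,\infty)$, the spectral theorem gives

$$
\|F(\mathcal A)g\|_\pi\le\sup|F|\cdot\|g\|_\pi,\qquad[F(\mathcal A)g]\le\sup|F|\cdot[g].\tag{6}
$$

**Brownian embedding.** Take independent standard Brownian motions $\Gamma^0,\dots,\Gamma^N$ and set

$$
B^c=\rho\,\Gamma^0+\sqrt{(1-\rho^2)/p_c}\;\Gamma^c,\qquad B=\sum_cp_cB^c,\qquad\sqrt\eta\,\Xi^c_k=B^c_{(k+1)\eta}-B^c_{k\eta}.
$$

Both $B$ and $B^c/\sqrt{\nu_c}$ are standard Brownian motions, and $\operatorname{Cov}(B^c_t,B_s)=\min\{s,t\}I_d$. Hence the family $(B^c-B)_c$ is independent of $B$, and $B^c-B$ has variance rate $\nu_c-1$.

## B Full device participation

### B.1 One-round update

*Proof of Lemma 5.7.* Gradients are exact in this proof. Let $X$ be a stationary solution of (3) driven by $B$. Consider one round, shift its start to time $0$, and let $\mathcal F_0$ be its past. On this round define

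$$
dY^c_t=-\nu_c\nabla f(Y^c_t)\,dt+\sqrt{2\tau}\,dB^c_t,\qquad Y^c_0=X_0 .
$$

This is (3) at speed $\nu_c$. Therefore

$$
Y^c_t\sim\pi,\qquad\mathbb E[g(Y^c_t)\mid\mathcal F_0]=P_{\nu_ct}\,g(X_0),\qquad\|Y^c_t-X_0\|^2\le2d\tau\nu_ct.\tag{7}
$$

For $0\le k<K$ let $\Delta^c_k=\nabla f^c(\theta^c_k)-\nabla f^c(Y^c_{k\eta})$. Write $\underline t=\eta\lfloor t/\eta\rfloor$. The noises cancel in the difference of the two dynamics, which gives

$$
\theta_K-X_h=\theta_0-X_0-V+D,\tag{8}
$$

$$
V=\eta\sum_{k<K}\sum_cp_c\Delta^c_k,\qquad D=\sum_cp_c\int_0^h\big(g^c(X_t)-g^c(Y^c_{\underline t})\big)\,dt .
$$

Set $A=h(3\nu G+\gamma)$.

*Step 1: the mean of $D$ telescopes.* Define $F_c(0)=0$ and, for $\lambda>0$,

$$
F_c(\lambda)=\frac1{1-e^{-\lambda h}}\int_0^h\big(e^{-\lambda t}-e^{-\lambda\nu_c\underline t}\big)\,dt .
$$

Both $t$ and $\nu_c\underline t$ lie in $[0,\nu_ch]$. The integrand is thus at most $1-e^{-\lambda\nu_ch}\le\nu_c(1-e^{-\lambda h})$ in absolute value, and $|F_c|\le\nu_ch$.

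Let $u=\sum_cp_cF_c(\mathcal A)g^c$. By (7), $\mathbb E[D\mid\mathcal F_0]=(I-P_h)u(X_0)$. Hence

$$
M:=D+u(X_h)-u(X_0)\quad\text{satisfies}\quad\mathbb E[M\mid\mathcal F_0]=0 .
$$

Each $g^c$ is $L$-Lipschitz. By (6), (7), Lemma A.1 and Cauchy–Schwarz,

$$
\|u\|_\pi\le\nu hG,\qquad[u]\le\nu hL\sqrt{2d\tau h},\qquad\|D\|\le hL\sqrt{2d\tau h}\sum_cp_c(1+\sqrt{\nu_c}).
$$

The last sum is at most $2\nu$. Thus $\|M\|\le3\nu hL\sqrt{2d\tau h}\le\sqrt{2Lh}\,A$.

Put $z=\theta_0-X_0+u(X_0)$ and $z^+=\theta_K-X_h+u(X_h)$. Then (8) reads $z^+=z-V+M$.

*Step 2: contraction on each client.* Let $w^c_k=z-\eta\sum_{j<k}\Delta^c_j$. Since $\theta^c$ and $Y^c$ share their noise, for $k<K$ we have $\theta^c_k-Y^c_{k\eta}=w^c_k+a^c_k$, where

$$
a^c_k=-u(X_0)-\eta\sum_{j<k}\nabla f^c(Y^c_{j\eta})+\nu_c\int_0^{k\eta}\nabla f(Y^c_t)\,dt .
$$

Every argument on the right has law $\pi$. Minkowski's inequality and Lemma A.1 give

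$$
\Big(\sum_cp_c\|a^c_k\|^2\Big)^{1/2}\le\nu hG+h(G+\gamma)+\nu hG\le A .
$$

Since $mh\le1$, we have $\frac12\le(1-\frac{\eta m}2)^K\le1-\frac{mh}3$. Applying Lemma 5.4 $K$ times yields

$$
|w^c_K|^2\le\Big(1-\frac{mh}3\Big)|z|^2-\frac\eta{8L}\sum_{k<K}|\Delta^c_k|^2+5\eta L\sum_{k<K}|a^c_k|^2 .
$$

By Jensen's inequality, $|z-V|^2\le\sum_cp_c|w^c_K|^2$ and $|V|^2\le h\eta\sum_{k,c}p_c|\Delta^c_k|^2$. Therefore

$$
\|z-V\|^2\le\Big(1-\frac{mh}3\Big)\|z\|^2-\frac{\|V\|^2}{8Lh}+5LhA^2 .
$$

*Step 3: the recursion.* We have $\mathbb E\langle z,M\rangle=0$ and $2|\mathbb E\langle V,M\rangle|\le\frac{\|V\|^2}{8Lh}+8Lh\|M\|^2$. Using $Lh\le1$, we obtain

$$
\|z^+\|^2\le\Big(1-\frac{mh}3\Big)\|z\|^2+5LhA^2+9\|M\|^2.\tag{9}
$$

The last two terms add up to at most $23LhA^2$. The vector $z^+$ is the $z$ of the next round, in which every $Y^c$ restarts from $X_h$. Iterating gives $\limsup\|z\|^2\le69\kappa A^2$. Finally,

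$$
W_2(\pi_K,\pi)\le\sqrt{69\kappa}\,A+\|u\|_\pi\le\sqrt{69\kappa}\,A+A/3\le9\sqrt\kappa\,A.\qquad∎
$$

### B.2 Convergence for any number of local steps

*Proof of Theorem 5.8.* We first show that

$$
W_2(\pi_K,\pi)\le\mathcal E:=27\,\mathcal E_{\rm inj}+9\,\mathcal E_{\rm het}.\tag{10}
$$

If $\nu q<1$, then $Lh<1$, $\mathcal E_{\rm inj}=\sqrt\kappa\,h\nu G$ and $\mathcal E_{\rm het}=\sqrt\kappa\,h\gamma$. In this case (10) is Lemma 5.7.

If $\nu q\ge1$, compare exact-gradient FA-LD with noiseless FedAvg, both started at $\theta_\infty$. Lemma 5.5 applies with $s_0=2\eta\tau d$ and $s_1=2\eta\tau d\nu$. It gives $W_2^2(\pi_K,\delta_{\theta_\infty})\le24\,\nu q\,d\tau/m$. Lemmas 5.6 and A.1 then give

$$
W_2(\pi_K,\pi)\le(\sqrt{24}+1)\,\mathcal E_{\rm inj}+\sqrt{10}\,\mathcal E_{\rm het}\le\mathcal E .
$$

For fixed $\eta$, the quantity $\mathcal E$ is nondecreasing in $K$. So for $1\le j\le K$ and $r\ge0$, contraction towards $\pi_j$ gives $W_2(\pi T_j^r,\pi)\le2W_2(\pi_j,\pi)\le2\mathcal E$.

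Write $k=rK+j$ with $0\le j<K$, and let $T_0$ be the identity. The exact-gradient iterate has law $\mu_0T_K^rT_j$, and

$$
W_2(\mu_0T_K^rT_j,\pi)\le(1-\eta m)^kW_2(\mu_0,\pi)+W_2(\pi T_K^r,\pi)+W_2(\pi T_j,\pi).
$$

The last two terms contribute at most $4\mathcal E$.

It remains to add the gradient errors. Apply Lemma 5.5 with $n^c_k=-\eta\zeta^c_k$, $s_0=\omega\eta^2\sigma^2d$ and $s_1=\eta^2\sigma^2d$. The actual iterate is within $\sqrt{10}\,\mathcal E_{\rm sg}$ of the exact-gradient iterate in $L^2$. ∎

### B.3 Communication cost

*Proof of Corollary 5.10.* We always have $\mathcal E_{\rm inj}+\mathcal E_{\rm het}\le\epsilon h/h_\epsilon$, with equality if $\nu q<1$. Take $h=h_\epsilon/432$, and take $K$ so large that $\eta\le1/(2L)$ and $4\mathcal E_{\rm sg}\le\epsilon/4$. By Theorem 5.8, $\lceil(mh)^{-1}\log(2W_0/\epsilon)\rceil$ rounds suffice.

Conversely, Theorem 5.9 forces $\mathcal E_{\rm inj}+\mathcal E_{\rm het}\lesssim\epsilon$. For small $c_0$ this implies $\nu q<1$, and so $h\lesssim h_\epsilon$. Now take $f^c=\frac m2|\theta|^2$, and let $\mu_0$ be a translate of $\pi$ by a vector of length $W_0$. After $R$ rounds the means differ by $(1-\eta m)^{RK}W_0\ge e^{-2mhR}W_0$. Hence $R\ge(2mh)^{-1}\log(W_0/\epsilon)$. ∎

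## C Partial device participation

*Proof of Theorem 5.11.* First take exact gradients. Let $\mathcal S$ be the set sampled in a round, and let $\hat p_c=\mathbf 1\{c\in\mathcal S\}/S$, so that $\mathbb E\hat p_c=p_c$.

Repeat Appendix B.1 with $B^c/\sqrt{\bar\nu}$ in place of $B^c$, and with $\nu/\bar\nu\ge1$ in place of $\nu_c$ and $\nu$. Drive $X$ by $\sum_c\hat p_cB^c/\sqrt{\bar\nu}$. Given $\mathcal F_0$ and $\mathcal S$, this is a standard Brownian motion. So $X$ is stationary and independent of $\mathcal S$. The local processes $(\theta^c,Y^c)_c$ before averaging are also independent of $\mathcal S$.

Identity (8) holds with $\hat p_c$ in the definition of $V$, and with $D=D'+D''$, where

$$
D'=\sum_c\hat p_c\int_0^h\big(g^c(X_t)-g^c(Y^c_{\underline t})\big)dt,\qquad D''=\int_0^h\sum_c(p_c-\hat p_c)\nabla f^c(X_t)\,dt .
$$

Conditioning on $\mathcal S$ shows that $D'$ has the same conditional mean and the same norm bound as before. The term $D''$ has mean zero given $\mathcal F_0$.

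Sampling without replacement satisfies $\mathbb E|\sum_c(\hat p_c-p_c)x_c|^2\le\frac{C_S}S\sum_cp_c|x_c|^2$ for fixed vectors $x_c$. Hence

$$
\|M\|\le\sqrt{2Lh}\,A+h\sqrt{C_S/S}\,(G+\gamma).
$$

Step 2 holds with the weights $\hat p_c$, because $a^c_k$ is independent of $\mathcal S$. Thus (9) holds, and

$$
\limsup\|z\|\le\sqrt{69\kappa}\,A+3\sqrt3\,\sqrt{hC_S/(mS)}\,(G+\gamma).
$$

Adding $\|u\|_\pi\le A/3$ gives the first two terms of the theorem.

The bound $s_1/(\eta m)$ of Lemma 5.5 uses only Jensen's inequality at synchronizations. It therefore remains valid for two runs that share the sets $\mathcal S$, and it gives the last term. ∎

## D Bounding contraction and divergence

*Proof of Lemma 5.4.* By (5), $2\langle w+a,\Delta\rangle\ge m|w+a|^2+|\Delta|^2/L$. Hence

$$
|w-\eta\Delta|^2\le|w|^2-\eta m|w+a|^2-\frac\eta L|\Delta|^2+2\eta\langle a,\Delta\rangle+\eta^2|\Delta|^2 .
$$

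Now use $|w+a|^2\ge\frac12|w|^2-|a|^2$, $\ 2\langle a,\Delta\rangle\le4L|a|^2+\frac{|\Delta|^2}{4L}$, $\ \eta\le\frac1{2L}$ and $m\le L$. ∎

*Proof of Lemma 5.5.* Let $e^c_k=\theta^c_k-\hat\theta^c_k$. Gradient steps contract, the perturbations are centered, and averaging does not increase $\sum_cp_c|e^c|^2$. So

$$
\sum_cp_c\|e^c_{k+1}\|^2\le(1-\eta m)\sum_cp_c\|e^c_k\|^2+s_1,
$$

which gives the bound $s_1/(\eta m)$.

For the other bound, put $\bar n_k=\sum_cp_cn^c_k$ and

$$
a^c_k=\sum_{j=K\lfloor k/K\rfloor}^{k-1}(n^c_j-\bar n_j),\qquad w^c_k=e^c_k-a^c_k .
$$

Then $\sum_cp_ca^c_k=0$. Orthogonality of martingale increments gives $\sum_cp_c\|a^c_k\|^2\le Ks_1$.

Let $\Delta^c_k=\nabla f^c(\theta^c_k)-\nabla f^c(\hat\theta^c_k)$. The vector $w^c_{k+1}$ equals $w^c_k-\eta\Delta^c_k+\bar n_k$, or the weighted average of these vectors at a synchronization. Lemma 5.4 gives

$$
\sum_cp_c\|w^c_{k+1}\|^2\le\Big(1-\frac{\eta m}2\Big)\sum_cp_c\|w^c_k\|^2+5Lh\,s_1+s_0 .
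$$

Sum the geometric series and use $\theta_k-\hat\theta_k=\sum_cp_cw^c_k$. ∎

*Proof of Lemma 5.6.* Let $x^c_k$ be the local gradient iterates started at $\theta_\infty$, and let $v=\theta_\infty-\theta_*$. Apply Lemma 5.4 with $y=\theta_*$, $a^c_k=-k\eta\nabla f^c(\theta_*)$ and $w^c_k=x^c_k-\theta_*-a^c_k$. Here $w^c_0=v=\sum_cp_cw^c_K$. With $t=(1-\eta m/2)^K$ we obtain

$$
|v|^2\le t|v|^2+(1-t)\,10\kappa h^2\gamma^2 .
$$

So $|v|\le\sqrt{10\kappa}\,h\gamma$.

Next, convexity and the descent inequality $f^c(x^c_{k+1})\le f^c(x^c_k)-\frac\eta2|\nabla f^c(x^c_k)|^2$ give

$$
|x^c_{k+1}-\theta_*|^2\le|x^c_k-\theta_*|^2-2\eta\big(f^c(x^c_{k+1})-f^c(\theta_*)\big).
$$

Sum over $k$, use that $f^c(x^c_k)$ is nonincreasing, and apply strong convexity at $\theta_*$. For $v^c=x^c_K-\theta_*$ this yields

$$
(1+mh)|v^c|^2\le|v|^2-2h\langle\nabla f^c(\theta_*),v^c\rangle .
$$

Average over $c$, using $\sum_cp_cv^c=v$ and $\sum_cp_c\nabla f^c(\theta_*)=0$. With $s^2=\sum_cp_c|v^c-v|^2$,

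$$
mh|v|^2\le2h\gamma s-(1+mh)s^2\le\frac{h^2\gamma^2}{1+mh}.
$$

Thus $|v|\le\gamma\min\{\sqrt{h/m},1/m\}$. ∎

## E Lower bounds

The upper bounds in Theorem 5.9 follow from Theorem 5.8. For the lower bounds it suffices to realize each term by a separate instance. All our instances have additive i.i.d. noise, so $\mu_{rK}$ has a $W_2$-limit that does not depend on $\mu_0$.

Most constructions are planar. To gain the factor $\sqrt d$, we place copies on $\lfloor d/2\rfloor$ disjoint pairs of coordinates. Unused coordinates get the potential $mx^2/2$. The squared distance $W_2^2$ is at least the sum of the squared distances between coordinate marginals. On the line, $W_2$ is at least the difference of the means, and at least the difference of the standard deviations.

### E.1 Noise-induced bias for identical clients

We first realize $\mathcal E_{\rm inj}$ when $\nu\ge2$, with exact gradients. The idea is to let noise in a stiff direction shift the mean of a flat direction. Set

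$$
\lambda_1=2m,\quad\lambda_2=L/2,\quad b^2=\tau\max\{1,\nu q\},\quad T=\tau/b^2,\quad s=T\nu q=\min\{1,\nu q\}.
$$

For $\theta\in\mathbb R^2$, let $x_i$ be $\sqrt{\lambda_i}/b$ times its $i$-th coordinate, and let $U=x_1+x_2$. Every client holds

$$
f(\theta)=b^2\Big(\tfrac12x_1^2+\tfrac12x_2^2+\delta\sin U\Big),
$$

where $\delta\in(0,1/4]$ is a universal constant fixed below. With $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$, the Hessian lies between $(1-2\delta)\Lambda$ and $(1+2\delta)\Lambda$. Since $\kappa\ge4$, its spectrum is in $[m,L]$. Also, $\int\nabla f\,d\pi=0$ gives

$$
\mathbb E_\pi x_1=-\delta\,\mathbb E_\pi\cos U.\tag{11}
$$

Start FA-LD and the diffusion (3) at $0$, coupled as in Appendix A. We write $U^c_k$ for client $c$, $U_k$ for the client average, and $U(t)$ for the diffusion. The same convention applies to other quantities. A tilde marks the process with $\delta=0$ and the same noise; it is centered Gaussian. In the new coordinates,

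$$
dx_i=-\lambda_i(x_i+\delta\cos U)\,dt+\sqrt{2\lambda_iT}\,dB_i .
$$

For both dynamics, $x_i=\tilde x_i-\delta R_i$. Here $R_i$ starts at $0$ and obeys

$$
R_i'(t)=\lambda_i\big(\cos U(t)-R_i(t)\big),\qquad R^c_{i,k+1}=(1-\eta\lambda_i)R^c_{i,k}+\eta\lambda_i\cos U^c_k,
$$

the latter followed by averaging at synchronizations. In particular $|R_i|\le1$. With $R=R_1+R_2$,

$$
U^c_k-U(k\eta)=Z^c_k+e_k-\delta\big(R^c_k-R(k\eta)\big),\tag{12}
$$

where $Z^c_k=\tilde U^c_k-\tilde U_k$ and $e_k=\tilde U_k-\tilde U(k\eta)$.

The variables $e_k$, $U(t)$ and $\tilde U(t)$ are functions of $B$. The variables $Z^c_k$ are independent of $B$ and sum to zero over $c$. For $j=k\bmod K$, the variable $Z^c_k$ is centered Gaussian with variance

$$
v_j=(\nu-1)T\sum_{i=1}^22\eta\lambda_i\sum_{l<j}(1-\eta\lambda_i)^{2l},\qquad\frac{\nu T}2\big(1-e^{-Lj\eta}\big)\le v_j\le2\nu TLh .
$$

Define $\mathsf d_k=\mathbb E\cos U(k\eta)-\mathbb E\cos U^c_k$, which does not depend on $c$. Let $\tilde{\mathsf d}_k$ be its value for $\delta=0$.

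*Step 1: the Gaussian gap.* As $k\to\infty$,

$$
\operatorname{Var}\tilde U(k\eta)\to2T,\qquad\operatorname{Var}\tilde U_k\to\sum_i\frac{T}{1-\eta\lambda_i/2}\ge2T .
$$

A centered Gaussian variable of variance $v$ has expected cosine $e^{-v/2}$. Hence

$$
\liminf_{r\to\infty}\tilde{\mathsf d}_{rK+j}\ge e^{-T}\big(1-e^{-v_j/2}\big)\ge0 .
$$

If $j\ge(K-1)/2$, then $j\ge K/4$ and $v_j\ge\frac{\nu T}2(1-e^{-q/4})\ge s/10$. For these $j$ the lower limit is at least $s/60$.

*Step 2: $|\mathsf d_k-\tilde{\mathsf d}_k|\le C_1\delta s$ for a universal $C_1$ that does not depend on $\delta$.* If $s=1$, this follows from $|R|\le2$. So assume $s<1$. Then $T=1$, $L\eta\le Lh\le s$ and $v_j\le2s$.

We use the following estimate. Suppose $y_0=0$ and $y_{k+1}=(1-\eta\lambda_i)y_k+\eta\lambda_i(\iota_k+\iota_k')$, where the $\iota'_k$ are orthogonal in $L^2$. The weights in the solution sum to at most $1$, and each is at most $\eta L$. Therefore

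$$
\|y_k\|\le\sup_l\|\iota_l\|+\sqrt{\eta L}\,\sup_l\|\iota'_l\|.\tag{13}
$$

For a process $J$, put $Q_kJ=\eta^{-1}\int_{k\eta}^{(k+1)\eta}(J(t)-J(k\eta))\,dt$. Let $J$ be $\tilde x_i$, $R_i$ or $\cos U$. We have $\|\tilde x_i(t)\|\le1$ and $\|x_i(t)\|\le2$. By Itô's formula, $J$ has drift at most $CL$ in $L^2$ and diffusion coefficient at most $C\sqrt L$. Thus $Q_kJ$ is a term of norm at most $CL\eta$ plus a martingale increment of norm at most $C\sqrt{L\eta}$. As an input to (13), it contributes at most $CL\eta$.

The sequence $\tilde x_{i,k}-\tilde x_i(k\eta)$ obeys this recursion with input $Q_k\tilde x_i$. Hence $\|e_k\|\le Cs$.

The sequence $R_{i,k}-R_i(k\eta)$ obeys it with input

$$
\Big(\frac1N\sum_c\cos U^c_k-\cos U(k\eta)\Big)-Q_k(\cos U-R_i).
$$

Let $\mathsf r=\sup_{k,c}\|R^c_k-R(k\eta)\|\le4$. In the first bracket, use (12) and expand $\cos(U(k\eta)+Z^c_k)$ in $Z^c_k$. The linear terms cancel because $\sum_cZ^c_k=0$. The bracket therefore has norm at most

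$$
\tfrac12\|(Z^c_k)^2\|+\|e_k\|+\delta\mathsf r\le Cs+\delta\mathsf r .
$$

Moreover, $|R^c_{i,k}-R_{i,k}|\le2\lambda_ih\le s$. Applying (13) for $i=1,2$ gives $\mathsf r\le Cs+2\delta\mathsf r$, and so $\mathsf r\lesssim s$.

Now let $\Phi(x)=\cos x-e^{-v_j/2}\cos(x+e_k)$. By (12) and the independence of $Z^c_k$ from $B$,

$$
|\mathsf d_k-\mathbb E\Phi(U(k\eta))|\le\delta\mathsf r,\qquad\tilde{\mathsf d}_k=\mathbb E\Phi(\tilde U(k\eta)).
$$

The claim follows because $|\Phi'|\le v_j/2+|e_k|$ and $|U-\tilde U|\le2\delta$.

*Step 3: the mean.* Solving the recursion for $R_{1,k}$ gives

$$
\mathbb Ex_{1,rK}=-\delta\sum_{k<rK}\eta\lambda_1(1-\eta\lambda_1)^{rK-1-k}\,\mathbb E\cos U^c_k .
$$

As $r\to\infty$, the total weight tends to $1$ and the weight of each fixed $k$ tends to $0$. The weights increase within each round, so the residues $j\ge(K-1)/2$ carry at least half of the total. Also $\mathbb E\cos U(t)\to\mathbb E_\pi\cos U$. By (11) and Steps 1 and 2,

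$$
\liminf_{r\to\infty}\mathbb Ex_{1,rK}-\mathbb E_\pi x_1\ge\delta s\Big(\frac1{120}-C_1\delta\Big).\tag{14}
$$

Fix $\delta=1/(240(C_1+4))$. In the original coordinates the means then differ by

$$
\gtrsim\frac{sb}{\sqrt m}=\sqrt{\frac\tau m}\min\{\nu q,\sqrt{\nu q}\}.
$$

Taking copies gives $\mathcal E^*\gtrsim\mathcal E_{\rm inj}$.

**Gradient noise when $\rho=0$ and $Nq\ge1$.** Take independent errors $\zeta^c_k\sim\mathcal N(0,\sigma^2I_d)$. The algorithm then has the law of exact-gradient FA-LD at temperature $\tau'=\tau+\eta\sigma^2/(2N)$. Build $f$ as above for $\tau'$, so that $b^2=\tau'Nq$ and $s=1$. Then (14) holds with $\pi'\propto e^{-f/\tau'}$ in place of $\pi$.

The bound $|U-\tilde U|\le2\delta$ holds at every temperature. Hence

$$
\mathbb E_\pi\cos U\ge e^{-\tau/b^2}-2\delta\ge e^{-\tau'/b^2}-2\delta\ge\mathbb E_{\pi'}\cos U-4\delta .
$$

By (11), replacing $\pi'$ by $\pi$ costs at most $4\delta^2$ in (14), which leaves a gap of at least $\delta/240$. Since $b^2\ge\eta\sigma^2q/2$, we obtain $\mathcal E^*\gtrsim\sigma\sqrt{\eta dq/m}$.

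### E.2 Heterogeneous quadratic clients

Put $a=1-\eta m$ and $\varrho=(1-\eta L)/a\le e^{-\eta L/2}$. We will use

$$
\eta\sum_{j<K}a^{2j}(1-\varrho^j)\gtrsim q\min\{h,1/m\}.\tag{15}
$$

To prove it, let $J=\min\{K,\lfloor1/(\eta m)\rfloor\}\ge2$. Then $J\eta\ge\frac12\min\{h,1/m\}$ and $LJ\eta\ge q$. At least $J/2$ indices satisfy $J/4\le j<J$. For each of them, $a^{2j}\ge1/16$ and $1-\varrho^j\ge1-e^{-q/8}$.

Let $n=\lfloor N/2\rfloor$, $v_\pm=(\pm\sin\alpha,\cos\alpha)$ and $H^\pm=mI+(L-m)v_\pm v_\pm^\top$. For each sign, $n$ clients hold

$$
\tfrac12\theta^\top H^\pm\theta\pm\gamma\,\langle(0,1),\theta\rangle .
$$

If $N$ is odd, the last client holds $\frac m2|\theta|^2$. Gradients are exact, and $\pi$ is a centered Gaussian law.

Let $H^c$ be the Hessian of client $c$, and let $w=\frac{2n}N\sin^2\alpha$. For any function $F$, the matrix $\frac1N\sum_cF(H^c)$ is diagonal, with first entry $(1-w)F(m)+wF(L)$.

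**The term $\mathcal E_{\rm het}$.** We use a single copy. Let $\psi(\lambda)=1-(1-\eta\lambda)^K$. The limiting mean $\bar\theta$ solves

$$
\sum_c\psi(H^c)\big(\bar\theta+(H^c)^{-1}\nabla f^c(0)\big)=0 .
$$

Its first coordinate is therefore

$$
\frac{2n}N\,\gamma\sin\alpha\cos\alpha\;\frac{\psi(m)/m-\psi(L)/L}{(1-w)\psi(m)+w\psi(L)} .
$$

The denominator is at most $\psi(m)\cos^2\alpha+\psi(L)\sin^2\alpha$, and $2n/N\ge2/3$. Choose $\alpha\in(0,\pi/2)$ with $\tan^2\alpha=\psi(m)/\psi(L)$. The coordinate is then at least

$$
\frac\gamma3\cdot\frac{\psi(m)/m-\psi(L)/L}{\sqrt{\psi(m)\psi(L)}} .
$$

The numerator equals $\eta\sum_{j<K}a^j(1-\varrho^j)$, which (15) bounds from below. Also $\psi(m)\psi(L)\le q\min\{1,mh\}$. The bias is thus $\gtrsim\frac\gamma m\sqrt{q\min\{1,mh\}}=\mathcal E_{\rm het}$.

**The term $\mathcal E_{\rm inj}$ when $\nu<2$.** Remove the linear terms and choose $\alpha$ so that $w=1/\kappa$. Put

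$$
t_j=a^j(1-w+w\varrho^j),\qquad\ell_j=m+(L-m)\frac{w\varrho^j}{1-w+w\varrho^j}.
$$

Then $t_j-t_{j+1}=\eta\ell_jt_j$. Under $\pi$, the first coordinate has variance $\tau/\ell_0$, where $m\le\ell_0\le2m$.

At synchronization times, the first coordinate of FA-LD is an autoregression with coefficient $t_K$. The part of its innovation driven by $B$ has variance $2\eta\tau\sum_{j<K}t_j^2$, and the rest is independent of that part. Moreover,

$$
1-t_K^2=\sum_{j<K}(t_j^2-t_{j+1}^2)\le2\eta\sum_{j<K}\ell_jt_j^2 .
$$

The limiting variance is therefore at least $\tau/\bar\ell$, where $\bar\ell=\sum_{j<K}\ell_jt_j^2\big/\sum_{j<K}t_j^2$.

We have $\ell_0-\ell_j\ge(L-m)w(1-w)(1-\varrho^j)\ge\frac m2(1-\varrho^j)$. Also $t_j\ge\frac34a^j$ and $\eta\sum_{j<K}t_j^2\le\min\{h,1/m\}$. By (15), $\ell_0-\bar\ell\gtrsim mq$. So the standard deviations differ by $\gtrsim q\sqrt{\tau/m}$. Taking copies gives a bias $\gtrsim q\sqrt{d\tau/m}\ge\mathcal E_{\rm inj}/2$.

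### E.3 Spiked gradient noise

Following Paulin and Whalley (2026), let $f^c=\frac m2|\theta|^2$ and fix a unit vector $\mathbf e$. Let $\zeta^c_k$ take each of the values $\pm\sigma\sqrt{d/p}\,\mathbf e$ with probability $p/2$, and be zero otherwise. The errors are independent over $c$ and $k$.

The limit law is that of $Y+J_p$, where $Y$ is Gaussian with a law independent of $p$, and

$$
\|J_p\|^2=\frac{\eta^2\sigma^2d/N}{1-(1-\eta m)^2}\ge\frac{\eta\sigma^2d}{2mN},\qquad\mathbb E|J_p|\le\frac{\sigma\sqrt{dp}}m .
$$

The event $E=\{|J_p|>p^{1/4}\}$ has probability tending to $0$ as $p\to0$. For any coupling with $X\sim\pi$,

$$
\|Y+J_p-X\|\ge\|J_p\|-p^{1/4}-\|Y\mathbf 1_E\|-\|X\mathbf 1_E\| .
$$

The laws of $X$ and $Y$ are fixed, so the last two terms vanish as $p\to0$, uniformly over couplings. Hence $\mathcal E^*\ge\sigma\sqrt{\eta d/(2mN)}$. If all clients share the same error, the same argument gives $\sigma\sqrt{\eta d/(2m)}$.

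*Proof of Theorem 5.9.* Appendices E.1 and E.2 realize $\mathcal E_{\rm inj}$ and $\mathcal E_{\rm het}$ for every $\rho$. Together with Appendix E.3 and Theorem 5.8, this proves parts 2 and 3. Part 1 follows from part 2 when $Nq\le1$. When $Nq\ge1$, the remaining term $\sigma\sqrt{\eta dq/m}$ is realized at the end of Appendix E.1. ∎
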